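# A Sharper Approximation Factor for Wildcard-Based Flow Statistics Collection Using Block Resampling

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the cost-optimized flow statistics collection (CO-FSC) problem, an SDN controller must cover all flows by wildcard requests while minimizing the largest switch cost. Xu *et al.* gave an $f$-approximation, where $f$ bounds the number of switches on a route. Let $\Delta$ bound the number of flows matched by one request, and let $\rho=1+(f-1)(1-\Delta^{-1/(f-1)})$, which is at most $\min\{f,1+\ln\Delta\}$. For arbitrary request costs, we give a randomized algorithm that runs in expected polynomial time and always achieves the factor $\min\{f,\rho+O(\ln 2\rho)\}$. In particular, its factor is $\ln\Delta+O(\ln\ln\Delta)$ for large $\Delta$, regardless of route length and network size. For the bandwidth and delay costs of Xu *et al.*, it is a constant strictly below $f$ for every fixed $f\ge2$ and $\Delta$. Assuming the Unique Games Conjecture and NP $\not\subseteq$ BPP, the factor is optimal up to an additive $O(\ln 2\rho)$. For the link cost version, we obtain the factor $\rho+O(\sqrt\rho)$ when the control paths form a forest.**

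***Index Terms*— Flow statistics collection, wildcard, min-max set cover, dependent rounding, resampling.**

## I. INTRODUCTION

The controller of a software-defined network (SDN) learns the traffic of a flow by querying a switch on its route. A wildcard request retrieves many flows at once, but the whole reply is charged to one switch. Xu *et al.* [1] formulated the resulting load balancing task as the CO-FSC problem. Their main theorem [1, Theorem 3] states that an LP rounding algorithm, R-FSC, has approximation factor $f$. Methods for set cover with group budgets give factors logarithmic in the total number of flows [2], [3]. The first guarantee grows linearly with route length, and the second grows with network size.

More is known when the *total* cost is minimized. If each request matches at most $\Delta$ flows, Saket and Sviridenko [4] achieve the factor $\rho=\rho(f,\Delta)$, where

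$$\rho(f,d)=1+(f-1)\left(1-d^{-1/(f-1)}\right).$$

Such randomized roundings control the cost of a switch only in expectation. The multi-objective rounding of Chen, Harris and Srinivasan [5] controls $n$ switches at once, but it needs fractional loads of $\Omega(\log n)$ times the largest request cost, and its error grows with $n$.

We show that *balancing the cost over all switches adds only a lower-order term to the factor $\rho$*. We sample requests in small blocks, so that every possible outcome is cheap on every switch. Uncovered flows are then repaired by redrawing blocks. A redraw can harm only the flows of the few requests currently selected in those blocks, and this keeps the network size out of the analysis. Our contributions are as follows.

1) For arbitrary costs, our algorithm BR-FSC has factor $\min\{f,\rho+O(\ln2\rho)\}$ and expected polynomial running time (Theorem 8).
2) For costs that are affine in the number of matched flows, with fixed integer coefficients, its factor is a constant below $f$ for every fixed $f\ge2$ and $\Delta$ (Theorem 8). This includes both cost models of [1].
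3) Under the Unique Games Conjecture (UGC) and NP $\not\subseteq$ BPP, the factor cannot be improved by more than $O(\ln 2\rho)$, even for those affine costs (Theorem 1).
4) For control paths that form a forest, we replace the factor $f$ for the link cost problem [1, Theorem 9] by $\min\{f,\rho+O(\sqrt\rho)\}$ (Theorem 9).

## II. PRELIMINARIES

This section fixes the model and states the lower bound against which our algorithm is measured.

### A. Network and Flow Models

Let $V$ be the set of switches and $\Gamma$ a set of $m$ flows. A *request* $s$ is a wildcard applied on a switch. It matches a nonempty set $\Gamma_s$ of at most $\Delta$ flows and has a positive integer cost $c_s$, given in binary. Rational costs can be scaled to integers. We write $S$ for the set of requests and $c_{\max}$ for the largest cost.

Let $S(v)$ be the requests on switch $v$, and $S(\gamma)$ the requests that match flow $\gamma$. A flow visits at most $f$ switches and matches one wildcard on each, so $1\le|S(\gamma)|\le f$. We call $\max_\gamma|S(\gamma)|$ the *frequency*. The case $f=1$ is trivial, and we assume $f\ge2$.

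The costs in [1] are *affine*, that is, $c_s=c_1|\Gamma_s|+c_2$. For bandwidth in bytes, $(c_1,c_2)=(96,188)$. For delay in units of 0.01 ms, $(c_1,c_2)=(19,121)$.

### B. Cost-Optimized Flow Statistics Collection (CO-FSC)

A vector $x\in\mathbb R_{\ge0}^S$ is a *fractional cover* if $\sum_{s\in S(\gamma)}x_s\ge1$ for every flow $\gamma$. It is a *cover* if it is also a 0-1 vector. Its cost on switch $v$ is $c_v(x)=\sum_{s\in S(v)}c_sx_s$. CO-FSC asks for a cover that minimizes $\max_v c_v(x)$. The optimal value is denoted by OPT.

Throughout, we set

$$\alpha=\rho(f,5f^2\Delta),\qquad \ell=\max\{15,\lceil\ln\Delta\rceil\},\qquad f^*=\min\{f,\ell^2+1\}.$$

Note that $\alpha<f$. For $u\ge0$ we have $\max\{u-u^2/2,\ \tfrac12\min\{1,u\}\}\le1-e^{-u}\le u$. Hence, for $a,d\ge1$,

$$1+\ln d-\frac{(\ln d)^2}{2(f-1)}\le\rho(f,d)\le1+\ln d,\qquad \rho(f,ad)\le\rho(f,d)+\ln a. \tag{1}$$

The same inequalities give $\rho\ge1+\frac12\min\{f-1,\ln\Delta\}$. Since $f^*\le\min\{f-1,\ell\}^2+1$, it follows that

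$$\ln f^*=O(\ln2\rho). \tag{2}$$

Finally, Eq. (1) shows that

$$f>f^*\ \Longrightarrow\ \rho,\ \rho(f^*,\Delta)\in\left[\ln\Delta+\tfrac12,\ \ln\Delta+1\right]. \tag{3}$$

*Theorem 1: Assume the UGC and NP $\not\subseteq$ BPP. Fix $f\ge2$, $\Delta\ge1$ and nonnegative integers $c_1,c_2$, not both zero. No randomized polynomial-time algorithm approximates CO-FSC with these parameters and affine costs within the factor $\rho-2\ln f^*-4$.*

The proof is in the Appendix. A proof of the UGC [6] has been announced in [7], but we keep it as an explicit hypothesis. Our algorithmic results are unconditional.

## III. ALGORITHMS FOR CO-FSC

We first build a sampling procedure (*Section III-A*), then use it to design and analyze BR-FSC (*Section III-B*), and close with some remarks (*Section III-C*).

### A. Block Resampling

*1) Drawing Blocks:* Let $y\in[0,1]^S$ be rational and let $M\ge2$ be an integer. The *mass* of a set of requests is the sum of their $y$-values. Suppose that $S$ is partitioned into ordered lists. We scan each list and close a *block* as soon as its mass is at least $M-1$. Any remainder forms a last, unclosed block. Every block has mass less than $M$.

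Each block is drawn independently by pivotal sampling [8], [9], on a working copy of $y$. While the block has at least two fractional entries, take the first two, $s$ and $s'$, and let

$$u=\min\{1-y_s,y_{s'}\},\qquad u'=\min\{y_s,1-y_{s'}\}.$$

With probability $u'/(u+u')$, move mass $u$ from $s'$ to $s$. Otherwise move mass $u'$ from $s$ to $s'$. Each step makes an entry integral and has zero expected change. If one fractional entry remains, set it to 1 with probability equal to its value, and to 0 otherwise.

Let $X\in\{0,1\}^S$ be the combined outcome. A request $s$ is *selected* if $X_s=1$.

*Lemma 2: (a) For every $A\subseteq S$ and $a\in[0,1]$,*

$$\mathbb E\prod_{s\in A}(1-aX_s)\le\prod_{s\in A}(1-ay_s).$$

*(b) In every outcome, each block has at most $M$ selected requests. A prefix of a list with mass $w$ has at most $\frac{M}{M-1}w+1$ selected requests. A contiguous segment with mass $w$ has at most $\frac M{M-1}w+3$.*

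*Proof:* (a) After a step that moves a signed amount $\xi$, the product over the current entries is a polynomial in $\xi$ of degree at most two. Its quadratic coefficient is nonpositive, and $\mathbb E\xi=0$. So its expectation does not increase. The last step of a block preserves the expectation.

(b) Consider a prefix of a block. While it contains two fractional entries, every step acts inside it and preserves its mass. After that, at most one of its entries can change. Its final count is therefore the floor or the ceiling of its mass. This gives the first claim. It also shows that count exceeds mass by at most 1 on a prefix of a block, and by at most 2 on a segment of a block.

A closed block has count at most $M$ and mass at least $M-1$. A prefix of a list consists of closed blocks and one prefix of a block. A segment of a list needs at most one further segment of a block. Adding the bounds proves the other claims. □

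For CO-FSC, the lists are the sets $S(v)$, each sorted by nonincreasing cost. This ordering is borrowed from Shmoys and Tardos [10].

*Lemma 3: If all costs are at most $C$, every outcome satisfies $c_v(X)\le\frac M{M-1}c_v(y)+C$ on every switch $v$.*

*Proof:* For $0\le u<C$, the requests in $S(v)$ of cost greater than $u$ form a prefix. Integrate the prefix bound of Lemma 2(b) over $u$. □

*2) Repairing Flows:* Give each flow an integer demand $k_\gamma$, and call it *short* if $\sum_{s\in S(\gamma)}X_s<k_\gamma$. Alg. 1 removes short flows by resampling, in the manner of Moser and Tardos [11], [12].

**Algorithm 1** Resample$(y,M,k)$

1. Form the blocks and draw each one independently.
2. Push all flows onto a stack.
3. While the stack is nonempty, pop a flow $\gamma$. If it is short, *repair* it:
   - Let $\mathcal B_\gamma$ be the set of blocks that meet $S(\gamma)$.
   - Push $\gamma$ and all flows matched by currently selected requests in $\mathcal B_\gamma$, once each and in index order.
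   - Redraw the blocks in $\mathcal B_\gamma$ independently from $y$.
4. Return $X$.

*Lemma 4: Suppose that the frequency is at most $g$, and that each flow is short with probability at most $p$ after line 1. Let $D=gM\Delta+1$. If $pD\le1/3$, Alg. 1 makes $O(m)$ repairs in expectation. Its output has no short flow and satisfies the bounds of Lemma 2(b).*

*Proof:* A flow can become short only by losing a selected request in a redrawn block, and in that case it has just been pushed. So all short flows are on the stack between iterations, and none remains at the end. Lemma 2(b) applies because each block always holds one of its possible outcomes. By the same lemma, a repair pushes at most $D$ flows.

Record one bit for each pop, equal to 1 if a repair follows. We claim that a fixed string $\omega$ with $r$ ones is a prefix of the record with probability at most $p^r$.

To see this, draw in advance an independent sequence of outcomes for each block. Use these sequences both for the algorithm and for the following *blind run*. At step $i$, the blind run pops a flow $\gamma$, or stops if its stack is empty.

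- If $\omega_i=0$, it does nothing and reads no block.
- If $\omega_i=1$, it reads the blocks in $\mathcal B_\gamma$ and tests whether $\gamma$ is short. It then performs the repair, whatever the result of the test.

The stack of the blind run is determined by $\omega$ and the outcomes it has read. Each outcome that it reads is immediately replaced by an unread one. By induction, conditioned on everything read so far, the current block outcomes are independent and have their original distributions. Each test therefore finds a short flow with conditional probability at most $p$. If the record of the algorithm begins with $\omega$, the two runs coincide for $|\omega|$ steps, and all $r$ tests find short flows. This proves the claim.

If there is an $r$-th repair, it occurs within the first $m+rD$ pops. The record up to that repair is determined by the positions of its ones. Hence

$$\Pr[\text{at least }r\text{ repairs}]\le\binom{m+rD}{r}p^r\le\left(epD\Big(1+\frac m{rD}\Big)\right)^r\le e^{m/D}\Big(\frac e3\Big)^r.$$

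Summing the minimum of this bound and 1 over $r$ gives $O(1+m/D)$. □

### B. Algorithm Design for CO-FSC

*1) A Resampling-Based Algorithm:* BR-FSC uses two operations on a fractional cover $x$.

**Round$(x,g)$** applies when the frequency is at most $g$, where $g\ge2$. By bisection, find a rational $\delta>0$ with

$$\frac1{5g^2\Delta}\le\delta^{g-1}\le\frac1{4g^2\Delta}. \tag{4}$$

Put $t=g(1-\delta)$, $M=\lceil g/\delta\rceil$ and $y_s=\min\{1,tx_s\}$. Return the output of Alg. 1 with all demands equal to 1.

**Thin$(x,L)$** applies when $L\ge30$ is an integer and the frequency is at most $e^L/\Delta$. Put

$$K=8L^3,\qquad z=(1+1/L)Kx,\qquad y=z-\lfloor z\rfloor,\qquad M=L+1.$$

Run Alg. 1 with demands $k_\gamma=K-\sum_{s\in S(\gamma)}\lfloor z_s\rfloor$, and let $Y=\lfloor z\rfloor+X$. Replace each $S(\gamma)$ by a minimal subset on which $Y$ sums to at least $K$. Shrink the sets $\Gamma_s$ accordingly, leave the costs unchanged, and replace $x$ by $Y/K$. Any cover of the thinned instance is a cover of the original one.

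Alg. 2 combines these operations. The pruning in Step 1 is from [13]. Repeated partial rounding, as in Step 3, was used for packing problems in [14], [15]. The idea in Step 4 of avoiding one value in an LP solution is from [16].

**Algorithm 2** BR-FSC: Block-Resampling FSC

- **Step 1: Solving the Pruned Relaxation.** For each request cost $C$, delete the requests of larger cost, and compute the minimum $\lambda_C$ of $\max_vc_v(x)$ over fractional covers ($\infty$ if there is none). Keep the pruned instance and solution $x$ that minimize $T=\max\{C,\lambda_C\}$.
- **Step 2: Direct Rounding.** Let $X^1=\mathrm{Round}(x,f)$.
- **Step 3: Rounding after Thinning.** Let $L_j=2^{j+1}\ell$, and let $J\ge0$ be minimal with $e^{L_J}\ge f\Delta$. Apply $\mathrm{Thin}(x,L_j)$ for $j=J,\dots,0$. Let $X^2=\mathrm{Round}(x,64\ell^3)$.
- **Step 4: Strict Threshold Rounding.** In the original instance, find a fractional cover $\bar x$ with $\max_vc_v(\bar x)\le\mathrm{OPT}$ and no entry equal to $1/f$ (Lemma 7). Let $X^3$ select the requests with $\bar x_s>1/f$.
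- Return the best of $X^1$, $X^2$ and $X^3$.

*2) Performance Analysis:* One candidate for $C$ is the largest request cost in an optimal cover. Therefore Step 1 gives

$$C\le T\le\mathrm{OPT},\qquad c_v(x)\le T\quad\text{for all }v. \tag{5}$$

*Lemma 5: Round$(x,g)$ returns a cover $X$ in expected polynomial time. If all costs are at most $C$, then every switch satisfies*

$$c_v(X)\le\rho(g,5g^2\Delta)\,c_v(x)+C.$$

*Proof:* Fix a flow $\gamma$. If $y_s=1$ for some $s\in S(\gamma)$, the flow is never short. Otherwise $\sum_{s\in S(\gamma)}y_s\ge t$. We pad these values with zeros to $g$ terms. By Lemma 2(a) and the AM-GM inequality, $\gamma$ is short with probability at most $p=(1-t/g)^g=\delta^g$.

Since $M\le g/\delta+1$, Eq. (4) gives

$$pD\le\delta^{g-1}g^2\Delta\left(1+\frac\delta g+\frac\delta{g^2}\right)\le\frac14\cdot\frac43=\frac13.$$

Here the bracket is at most $4/3$ because $\delta<1$ for $g\ge4$, and $\delta\le1/6$ for $g\le3$. So Lemma 4 applies.

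Since $M-1\ge(g-\delta)/\delta$ and $t\le g-\delta$, we also have

$$\frac{M}{M-1}\,t\le t+\delta=g-(g-1)\delta\le\rho(g,5g^2\Delta). \tag{6}$$

The cost bound follows from $y\le tx$ and Lemma 3. □

By Lemma 5 and Eq. (5),

$$\max_vc_v(X^1)\le\alpha\,\mathrm{OPT}+\min\{c_{\max},\mathrm{OPT}\}. \tag{7}$$

For fixed $\Delta$, the value $\alpha$ still grows with $f$. Thinning removes this dependence.

*Lemma 6: Thin$(x,L)$ runs in expected polynomial time and produces a fractional cover $x'$ of an instance with frequency at most $8L^3$. If all costs are at most $T$ and $c_v(x)\le\beta T$ with $\beta\ge1$, then $c_v(x')\le e^{3/L}\beta T$.*

*Proof:* Let $u=1/(L+1)$ and $a=1-e^{-u}$, so that $u-u^2/2\le a\le u$. Fix $\gamma$, and let all sums and products range over $S(\gamma)$. For the initial draw, Lemma 2(a) gives

$$\mathbb E\,e^{-u\sum Y_s}\le e^{-u\sum\lfloor z_s\rfloor}\prod(1-ay_s)\le e^{-a\sum z_s}\le e^{-a(1+1/L)K}.$$

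By Markov's inequality, $\gamma$ is short with probability at most

$$\exp\left(uK-\Big(u-\frac{u^2}2\Big)\Big(1+\frac1L\Big)K\right)=\exp\left(-\frac K{2L(L+1)}\right)\le e^{-2L}.$$

As $D\le(L+2)e^L$, we have $pD\le(L+2)e^{-L}\le1/3$, and Lemma 4 applies.

The final $Y$ is integral and sums to at least $K$ on each $S(\gamma)$. A minimal subset with that property has at most $K$ members, and $x'=Y/K$ sums to at least 1 on it. Finally, Lemma 3 gives $c_v(Y)\le(1+1/L)c_v(z)+T$. Hence

$$c_v(x')\le(1+1/L)^2\beta T+T/K\le(1+1/L)^3\beta T\le e^{3/L}\beta T.\qquad\square$$

We check that each call in Step 3 is allowed. The first is allowed by the choice of $J$. For $j\ge1$ we have $L_j\ge4\ell\ge60$, so $\Delta\le e^{L_j/4}$ and $8L_j^3\le e^{L_j/4}$. The frequency after the call with $L_j$ is thus at most $e^{L_{j-1}}/\Delta$, as the next call requires. The last call leaves frequency at most $g=64\ell^3$.

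Since $\sum_j1/L_j\le1/\ell$, the fractional switch costs are then at most $e^{3/\ell}T$. By Eq. (1),

$$\rho(g,5g^2\Delta)\le1+\ln(20480\,\ell^6\Delta)\le\Lambda,\qquad\text{where }\Lambda=\ln\Delta+6\ln\ell+11.$$

For $\ell\ge15$ we have $\Lambda\le2.9\ell$ and $e^{3/\ell}-1\le3.4/\ell$. So $e^{3/\ell}\Lambda\le\Lambda+10$, and Lemma 5 yields

$$\max_vc_v(X^2)\le(\ln\Delta+6\ln\ell+22)\,\mathrm{OPT}. \tag{8}$$

*Lemma 7: Step 4 can be done in polynomial time, and $X^3$ is a cover with $\max_vc_v(X^3)\le f\cdot\mathrm{OPT}-1$.*

*Proof:* For an integer $B$, let $P_B$ be the polytope of fractional covers in $[0,1]^S$ with all switch costs at most $B$. Call $B$ *admissible* if, for every $s$, some $x^s\in P_B$ has $x^s_s\ne1/f$. This can be tested with $2|S|$ linear programs. Admissibility is monotone in $B$, and an optimal cover shows that OPT is admissible. Binary search finds the least admissible $B$, and $B\le\mathrm{OPT}$.

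Start from any $\bar x\in P_B$. While some $\bar x_s$ equals $1/f$, replace $\bar x$ by $(1-\theta)\bar x+\theta x^s$ for some $\theta\in\{1/|S|,2/|S|,\dots,1\}$. Every choice moves entry $s$ off $1/f$. Each entry that already differs from $1/f$ would land on it for at most one $\theta$, so some choice keeps all those entries off $1/f$. The process ends after at most $|S|$ replacements.

Every flow now has a request with $\bar x_s\ge1/f$, and the inequality is strict. So $X^3$ is a cover. A switch with a selected request has $c_v(X^3)<fc_v(\bar x)\le f\cdot\mathrm{OPT}$, and both ends of this chain are integers. □

It remains to combine the three bounds. If $f=f^*$, Eqs. (1) and (7) give a factor of at most $\alpha+1\le\rho+2\ln f^*+3$. If $f>f^*$, Eqs. (3) and (8) give at most $\rho+3\ln f^*+22$. Moreover, averaging Lemma 7 and Eq. (7) with weights proportional to $c_{\max}$ and 1 cancels the additive terms, and gives the factor $(fc_{\max}+\alpha)/(c_{\max}+1)$. Together with Eq. (2), this proves our main result.

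*Theorem 8: For all $f\ge2$, $\Delta\ge1$ and positive integer costs, BR-FSC runs in expected polynomial time. It always returns a cover whose maximum switch cost is at most*

$$\min\Big\{f\cdot\mathrm{OPT}-1,\ \ \alpha\,\mathrm{OPT}+\min\{c_{\max},\mathrm{OPT}\},\ \ (\ln\Delta+6\ln\ell+22)\,\mathrm{OPT}\Big\}.$$

*In particular, its approximation factor is at most*

$$\rho+3\ln f^*+22=\rho+O(\ln2\rho).$$

*For affine costs with nonnegative integer coefficients, the factor is also at most*

$$f-\frac{f-1}{(c_1\Delta+c_2+1)\,(5f^2\Delta)^{1/(f-1)}}<f.$$

### C. Discussion

- **Tightness.** Under the hypotheses of Theorem 1, the best achievable factor lies between $\rho-2\ln f^*-4$ and $\rho+3\ln f^*+22$. It is therefore $(1+o(1))\rho$ whenever $f$ and $\Delta$ both tend to infinity, at any relative rate.
- **The need for a second parameter.** Under the UGC, vertex cover in $f$-uniform hypergraphs is NP-hard to approximate within $f-\varepsilon$ for every $\varepsilon>0$ [17]. Lemma 10 in the Appendix transfers this to CO-FSC with unrestricted $\Delta$. So a constant factor below $f$ should not be expected in terms of $f$ alone.
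- **Randomness.** Unlike R-FSC, our algorithm is randomized. Its coverage and cost guarantees hold on every run, and only the running time is bounded in expectation.

## IV. LINK COST-OPTIMIZED FSC

### A. The LCO-FSC Problem

With in-band control, switch $v$ sends its replies along a fixed nonempty path $p(v)$ to a controller. A control link $h$ has capacity $b_h$ and load $l_h(x)=\sum_{v:\,h\in p(v)}c_v(x)$. LCO-FSC asks for a cover that minimizes $\max_hl_h(x)/b_h$. In this section OPT denotes that minimum.

We assume that the control paths form a forest rooted at the controllers, as they do in the simulations of [1]. In a depth-first order of this forest, the switches that use a given link are consecutive.

### B. An Approximation Algorithm for LCO-FSC

We make two changes to Steps 1–3. First, a request $s\in S(v)$ is pruned according to $\max_{h\in p(v)}c_s/b_h$, and the relaxation uses the link objective. As in Eq. (5), this gives $T\le\mathrm{OPT}$ with $l_h(x)\le Tb_h$. It also gives $c_s\le Tb_h$ for every remaining request that uses $h$.

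Second, the lists depend on an integer $Q\ge1$. Let $\theta=1+1/Q$. List $i$ contains the requests with $\theta^{i-1}<c_s\le\theta^i$, in the depth-first order of their switches. We use $Q=L$ in Thin and $Q=\lceil\sqrt\rho\,\rceil$ in Round. Step 4 is replaced by the $f$-approximation of [1, Theorem 9].

### C. Performance Analysis

Lemmas 2 and 4 hold for arbitrary lists, so the arguments for coverage and running time are unchanged. The requests that use link $h$ form a segment of each list. This segment is empty unless $\theta^{i-1}<Tb_h$, and the sum of $\theta^i$ over such $i$ is at most $\theta^2QTb_h\le4QTb_h$. Lemma 2(b) therefore gives the following substitute for Lemma 3:

$$l_h(X)\le\Big(1+\frac1Q\Big)\frac M{M-1}\,l_h(y)+12\,QTb_h. \tag{9}$$

If $l_h(x)\le\beta Tb_h$ with $\beta\ge1$, then Thin produces

$$l_h(x')\le\left((1+1/L)^3\beta+\frac{12L}{8L^3}\right)Tb_h\le e^{4/L}\beta Tb_h.$$

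By Eqs. (6) and (9), the better of $X^1$ and $X^2$ has factor at most

$$(1+1/Q)\min\{\alpha,e^{4/\ell}\Lambda\}+12Q,\qquad Q=\lceil\sqrt\rho\,\rceil.$$

Since $e^{4/\ell}\Lambda=\Lambda+O(1)$, the minimum is at most $\rho+O(\ln2\rho)$, exactly as in Section III. We have proved the following.

*Theorem 9: If the control paths form a forest, LCO-FSC can be approximated within $\min\{f,\rho+O(\sqrt\rho)\}$ in expected polynomial time.*

## V. PERFORMANCE EVALUATION

We compare worst-case guarantees only, and report no experiments. Table I evaluates Eq. (7), rounded up. The entry "below 5" uses Lemma 7.

**TABLE I. Proved approximation factors**

| $f$ | $\Delta$ | R-FSC [1] | BR-FSC, any costs | BR-FSC, $c_{\max}\le\mathrm{OPT}/10$ |
|---|---|---|---|---|
| 5 | 100 | 5 | below 5 | 4.73 |
| 10 | 10 | 10 | 7.51 | 6.61 |
| 10 | 1000 | 10 | 8.91 | 8.01 |
| 20 | 100 | 20 | 11.01 | 10.11 |
| 50 | 100 | 50 | 14.21 | 13.31 |

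For short routes and large requests, the proved gain is small. It increases with route length, since for fixed $\Delta$ our factor stays bounded as $f$ grows.

## VI. RELATED WORKS

The closest work is [1], which defined CO-FSC and LCO-FSC and proved the factor $f$ for both. CO-FSC is a weighted form of set cover with group budgets. Chekuri and Kumar [2] and Gonen and Shavitt [3] gave greedy algorithms for problems of this kind, with factors logarithmic in the number of elements. When $\Delta=1$, it is unrelated machine scheduling, for which the specialized factor 2 of [13] is stronger than our general bound.

For total cost, the factor $\rho$ is due to Saket and Sviridenko [4], following Krivelevich [19]. Halperin's semidefinite method [20] is stronger when $f$ is fixed and $\Delta$ is large. These results concern a single objective. Kolliopoulos and Young [21] allow packing constraints, but their additive violation is the sum of the coefficients in a row. Here that is the cost of all requests on a switch. Chen, Harris and Srinivasan [5] obtain $\ln\Delta+O(\ln\ln\Delta)$ for one objective, and extend it to several objectives under the load condition described in Section I. They allow overlapping objectives. For the disjoint objectives of CO-FSC, Theorem 8 removes both the load condition and the dependence on the number of objectives.

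The counting of records in Lemma 4 follows Moser [11]. Other refinements of the local lemma that exploit the structure of a resampling step appear in [22], [23]. The lower bound is assembled from known tools: the pairwise independence test of Austrin and Mossel [24], Mossel's invariance theorem [25], and degree reduction by sampling, as used by Trevisan [18].

## VII. CONCLUSION

We have improved the approximation factor for CO-FSC from $f$ to $\min\{f,\rho+O(\ln2\rho)\}$ with a randomized algorithm. Under the UGC and NP $\not\subseteq$ BPP, this is optimal up to the additive logarithmic term. Open problems are to determine that term, to derandomize the algorithm, and to handle control paths that do not form a forest.

## APPENDIX: PROOF OF THEOREM 1

We first reduce hypergraph vertex cover to CO-FSC. The reduction uses one global set of wildcards, as the model of [1] requires. Let $\mathrm{vc}(H)$ be the minimum size of a vertex cover of $H$.

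*Lemma 10: Let $H$ be a hypergraph with nonempty edges of size at most $f$ and degrees at most $\Delta$. Let $c=c_1\Delta+c_2$. In polynomial time, one can build a CO-FSC instance with parameters $f,\Delta$ and affine costs such that $c\cdot\mathrm{vc}(H)\le\mathrm{OPT}\le c\cdot\max\{\mathrm{vc}(H),1\}$.*

*Proof:* Identify the vertices with $\mathbb Z_N$. Take pairwise adjacent *core* switches $v_i$ and wildcards $r_j$, for $i,j\in\mathbb Z_N$. For each $j$, create the following flows, all of which match only $r_j$.

- For each edge $A$, one flow visits the switches $v_{i+j}$ with $i\in A$.
- For each vertex $i$, there are $\Delta-\deg(i)$ flows, each visiting $v_{i+j}$ and its own new leaf switch.

Every core request matches exactly $\Delta$ flows and costs $c$. A cover needs at least $\mathrm{vc}(H)$ core requests for each of the $N$ wildcards. So some core switch pays at least $c\cdot\mathrm{vc}(H)$.

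Conversely, take a minimum vertex cover, and apply $r_j$ on $v_{i+j}$ for every $j$ and every $i$ in it. Also select the single request of each leaf. Each core switch pays $c\cdot\mathrm{vc}(H)$, and each leaf pays at most $c$. □

We use two external statements.

**UGC [6].** For every $\zeta>0$ there is an $R$ for which the following problem is NP-hard. The input is a bipartite multigraph $(U,W,E)$ with a permutation $\pi$ of $[R]$ on each edge $uw$. A labeling $\sigma$ satisfies the edge if $\pi(\sigma(w))=\sigma(u)$. One must distinguish the YES case, where some labeling satisfies at least a $1-\zeta$ fraction of the edges, from the NO case, where none satisfies more than a $\zeta$ fraction.

**Invariance ([25]; see [24, Theorem 2.5] in the arXiv version).** Let $\nu$ be a pairwise independent distribution on $\{0,1\}^f$ with full support and equal marginals. For every $\eta>0$ there are $\tau,\kappa>0$, independent of $R$, with the following property. Let $a^1,\dots,a^f$ be the rows of an $f\times R$ matrix whose columns are drawn independently from $\nu$. If $F:\{0,1\}^R\to[0,1]$ has all low-degree influences $\mathrm{Inf}_b^{\le\kappa}(F)<\tau$, then

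$$\mathbb E\prod_iF(a^i)\ge(\mathbb EF)^f-\eta.$$

We also use the standard facts that these influences are convex in $F$, are at most 1, and sum to at most $\kappa$.

*Lemma 11: Under the hypotheses of Theorem 1, if $f\ge3$ and $\Delta\ge f^2$, no randomized polynomial-time algorithm achieves the factor $\rho(f,\Delta/f^2)-3$.*

*Proof:* We may assume that this factor is at least 1. Put $q=1/(f-1)$ and $\mu=(f^2/\Delta)^{1/f}$. Fix a small rational $\eta$ with $0<\eta\le\mu^f/20$.

*The distribution.* Let $\nu_0$ output the all-ones vector with probability $q^2$, and a uniformly random unit vector otherwise. Each bit equals 1 with probability $q^2+(1-q^2)/f=q$. Any two bits both equal 1 with probability $q^2$. So $\nu_0$ is pairwise independent.

Let $\nu$ draw from $\nu_0$ with probability $1-\eta$, and from the $q$-biased product distribution otherwise. Then $\nu$ is pairwise independent, has full support, and outputs the zero vector with probability at most $\eta$. Take $\tau,\kappa$ from the invariance statement. Choose $\zeta$ with $f\zeta\le\eta$ and $4\kappa\zeta/\tau^2\le\eta$.

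*Random tuples.* Given a unique game, let $Z=W\times\{0,1\}^R$. Choose $u\in U$ with probability proportional to its degree. Choose $f$ independent uniform edges $uw_i$ at $u$, with permutations $\pi_i$. Draw rows $a^1,\dots,a^f$ as above, and output

$$z_i=(w_i,\ a^i\circ\pi_i),\qquad i=1,\dots,f.$$

All $z_i$ have the same distribution $\psi$: a vertex chosen proportionally to degree, together with an independent $q$-biased string.

In the YES case, let $\sigma$ be the good labeling. The set $Z_\sigma=\{(w,a):a_{\sigma(w)}=1\}$ has $\psi$-measure $q$. If all $f$ edges are satisfied, the tuple misses $Z_\sigma$ only when column $\sigma(u)$ is zero. So it misses $Z_\sigma$ with probability at most $f\zeta+\eta\le2\eta$.

In the NO case, take any $F:Z\to[0,1]$. Let $F_u(a)$ be the average of $F(w,a\circ\pi)$ over the edges at $u$. Let $\varphi$ be the probability that $F_u$ has a coordinate of low-degree influence at least $\tau$, and label each such $u$ by such a coordinate. Label each $w$ uniformly from the at most $2\kappa/\tau$ coordinates of low-degree influence at least $\tau/2$ on $F(w,\cdot)$. Assign any remaining labels arbitrarily.

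By convexity, at each such $u$, at least a $\tau/2$ fraction of the edges have the matching label among the candidates of $w$. Hence $\varphi\tau^2/(4\kappa)\le\zeta$, so $\varphi\le\eta$. The invariance statement and Jensen's inequality now give

$$\mathbb E\prod_iF(z_i)=\mathbb E_u\,\mathbb E\prod_iF_u(a^i)\ge\mathbb E_u(\mathbb EF_u)^f-2\eta\ge(\mathbb E_\psi F)^f-2\eta. \tag{10}$$

*Removing weights.* Let $N=12f^2|E|(f-1)^R$. Replace each $z$ by $N\psi(z)$ copies, which is an integer. Replace each entry of a tuple by an independent uniform copy. For a set $I$ of copies, apply Eq. (10) with $F(z)$ equal to the fraction of copies of $z$ in $I$. In the NO case, this shows that a tuple lies inside $I$ with probability at least $(|I|/N)^f-2\eta$.

*Bounding degrees.* Sample $m_0=\Delta N/f^2$ independent tuples, and regard the entries of each as an edge. Call a vertex *heavy* if it lies in more than $\Delta$ sampled edges. There are at most $fm_0/\Delta=N/f$ heavy vertices. Delete every edge that contains one, and call the result $H$.

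In the YES case, Markov's inequality shows that, with probability at least 0.9, at most $20\eta m_0$ edges miss the copies of $Z_\sigma$. Then

$$\mathrm{vc}(H)\le(q+20\eta\Delta/f^2)N.$$

In the NO case, a fixed set of at least $\mu N$ vertices contains no sampled edge with probability at most $\exp(-0.9\,m_0\mu^f)=e^{-0.9N}$. By a union bound over at most $2^N$ sets, with probability at least 0.9 every such set contains a sampled edge. A vertex cover of $H$ together with the heavy vertices covers all sampled edges. Hence

$$\mathrm{vc}(H)\ge(1-\mu-1/f)N.$$

As $\eta\to0$, the ratio of the two bounds tends to

$$(f-1)(1-\mu-1/f)>f-2-f\mu\ge\rho(f,\Delta/f^2)-3.$$

The last step is the AM-GM inequality $f\mu\le1+(f-1)\mu^{f/(f-1)}$. For a small enough constant $\eta$, Lemma 10 therefore turns an algorithm with the stated factor into a bounded-error algorithm for the unique game. This contradicts the hypotheses. □

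*Proof of Theorem 1:* If $f^*=2$, then $\rho<2$. If $\Delta<(f^*)^2$, then $\rho\le1+2\ln f^*$ by Eq. (1). In both cases the stated factor is below 1, and there is nothing to prove.

Otherwise, apply Lemma 11 with $f^*\le f$ in place of $f$. By Eqs. (1) and (3), the excluded factor is

$$\rho\big(f^*,\Delta/(f^*)^2\big)-3\ge\rho(f^*,\Delta)-2\ln f^*-3\ge\rho-2\ln f^*-4.\qquad\square$$
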